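\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\bP}{\mathbf P}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Transition from Global Convergence to Universality\\ in the ODE Limit for Online Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for online actor-critic algorithms usually make the actor much slower than the critic, whereas implementations keep the two learning rates proportional. We study the tabular actor-critic ODE of Wang and Sirignano with constant learning rates and a constant exploration rate $\eta\in(0,1)$. We prove a dichotomy which depends only on $\eta$ and the discount factor $\gamma$. If $\gamma(2-\eta)\le1$, then on every ergodic Markov decision process (MDP) every solution converges to the best policy compatible with the exploration. If $\gamma(2-\eta)>1$, then the ODE is \emph{universal} at every ratio of the learning rates: given any inward-pointing vector field on a cube, there is a finite ergodic MDP on which the policy follows this field, to any prescribed accuracy, for all time, and from an open set of initial conditions. In particular, single-agent tabular learning can be chaotic, and it is PSPACE-hard to predict which action it will eventually prefer. The online algorithm with Robbins--Monro step sizes follows the prescribed field forever with probability arbitrarily close to one. The proof uses the lag of a critic entry behind its target, which is inversely proportional to its visiting frequency, to build a neural network inside the critic table.
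\end{abstract}

\section{Introduction}

An actor-critic (AC) algorithm improves a policy using a value estimate which is learned, at the same time, from data generated by that policy. Wang and Sirignano \cite{WS} showed that a tabular online AC algorithm has an ODE limit. They also showed that this ODE reaches the optimal policy when the actor's learning rate and the exploration rate decay according to specific schedules. The decay separates the time scales, so that the actor asymptotically sees an exact critic. In practice the two rates are usually kept proportional \cite[Remark 4.2]{OG}. The feedback between the policy and the data then never becomes negligible, and one would like to know what it can do.

We answer this question for the ODE of \cite{WS} with constant learning rates and a constant positive exploration rate. There are two regimes, and the learning rates play no part in separating them. When $\gamma(2-\eta)\le 1$, the ODE converges globally. When $\gamma(2-\eta)>1$, it can imitate any dynamical system, in any dimension, forever. The second regime contains the usual parameter values: for $\gamma=0.9$ it is the range $\eta<8/9$.

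The setting has a single agent, full observation, a stationary environment, persistent exploration and no function approximation. With an exact critic, the value of every state would increase monotonically. The complexity therefore comes from the delay of the critic and from the dependence of the visiting frequencies on the policy.

\subsection{Related literature}

\paragraph{Policy gradient and actor-critic}
Softmax policy gradient with exact values converges to the optimum \cite{AKLM,Mei}, although it may be very slow \cite{Li}. The two time-scale analysis of AC goes back to \cite{KB,KT}. The ODE studied here was derived in \cite{WS}, and neural versions of it in \cite{LSW,GSS}. With proportional step sizes, \cite{CSY,OG} prove convergence to stationary points when the ratio of the step sizes is chosen according to the MDP. Sample complexity bounds for other single-loop variants appear in \cite{HC,Kumar}. Our results show that, above the threshold, no ratio chosen independently of the MDP restricts the possible dynamics. The paper \cite{Prytula} constructs a global attractor for a regularized AC mean dynamics, without determining its internal structure.

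\paragraph{Asynchronous policy iteration}
Williams and Baird \cite{WB} showed that evaluation and improvement steps can cycle when they are performed in a badly chosen order, and that a monotone initialization prevents this; see also \cite[Example 5.12]{BT}. For a class of Monte Carlo algorithms with a greedy actor, Delattre and Fournier \cite{DF} prove convergence for $\gamma<1/2$, and design learning rates which prevent it for $\gamma>1/2$. Lemma \ref{lem:monotone} and Lemma \ref{lem:error} below adapt these two convergence arguments to the softmax ODE, and the ring of Section \ref{sec:ring} is in the spirit of \cite{WB}. In the counterexamples of \cite{WB,DF} the schedule of updates is supplied from outside. Here it must be produced by the algorithm's own visiting measures.

\paragraph{Universal dynamics}
Smale \cite{Smale} showed that competing species can have arbitrary dynamics. Andrade, Frongillo and Piliouras showed that replicator dynamics in matrix games approximate arbitrary dynamical systems \cite{AFP1} and are Turing complete \cite{AFP2}. There the target system is encoded in the payoffs of interacting strategies, and there is no common objective to optimize. Fearnley and Savani \cite{FS} proved PSPACE-completeness of questions about the path of a convergent policy iteration rule. We are not aware of an earlier universality theorem for a learning algorithm on a single finite MDP.

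\section{Actor-Critic Algorithms}

Let $\mathcal M=(\mathcal X,\mathcal A,p,\mu,r,\gamma)$ be a finite MDP with actions $\mathcal A=\{0,\dots,K-1\}$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. The actor and the exploration policy are
\[
f(x,a)=\frac{e^{\theta(x,a)}}{\sum_{b}e^{\theta(x,b)}},\qquad g(x,a)=\omega+(1-\eta)f(x,a),\qquad \omega=\frac{\eta}{K}.
\]
Write $P_f(x,x')=\sum_a f(x,a)p(x'|x,a)$. Let $\pi^g$ be the stationary distribution of $P_g$, and let $\nu^f=(1-\gamma)\mu(\mathrm{Id}-\gamma P_f)^{-1}$ be the normalized visiting measure.

As in \cite{WS}, two trajectories are used. The critic's trajectory has $a_k\sim g_k(x_k,\cdot)$ and $x_{k+1}\sim p(\cdot|x_k,a_k)$. The actor's trajectory has $\tilde a_k\sim f_k(\tilde x_k,\cdot)$ and $\tilde x_{k+1}\sim\gamma p(\cdot|\tilde x_k,\tilde a_k)+(1-\gamma)\mu$. With $V(x)=\sum_a g(x,a)Q(x,a)$, the updates are
\begin{equation}\label{eq:alg}
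\begin{aligned}
Q_{k+1}(x,a)&=Q_k(x,a)+\frac{\alpha}{N+k}\big[r(x_k,a_k)+\gamma V_k(x_{k+1})-Q_k(x_k,a_k)\big]\one_{\{(x,a)=(x_k,a_k)\}},\\
\theta_{k+1}&=\theta_k+\frac{\zeta}{N+k}\,Q_k(\tilde x_k,\tilde a_k)\nabla_\theta\log f_k(\tilde x_k,\tilde a_k).
\end{aligned}
\end{equation}
We have replaced the common step size $1/N$ of \cite{WS} by $1/(N+k)$, in order to treat an infinite time horizon. The limit ODE is
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot Q(x,a)&=\rho(x)g(x,a)\Big[r(x,a)+\gamma\sum_{x'}p(x'|x,a)V(x')-Q(x,a)\Big],&\quad \rho&=\alpha\pi^g,\\
\dot\theta(x,a)&=\kappa(x)f(x,a)A(x,a),& \kappa&=\zeta\nu^f,
\end{aligned}
\end{equation}
where $A(x,a)=Q(x,a)-\sum_bf(x,b)Q(x,b)$. We call $\rho$ and $\kappa$ the \emph{critic rate} and the \emph{actor rate}. In an equation $\dot y=c(b-y)$ with $c\ge0$, we call $b$ the \emph{target} of $y$. All norms are maximum norms.

The best action values attainable by a policy of the form $g=\omega+(1-\eta)f$ solve the fixed point equation
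\begin{equation}\label{eq:bellman}
Q^\eta(x,a)=r(x,a)+\gamma\sum_{x'}p(x'|x,a)\Big[(1-\eta)\max_bQ^\eta(x',b)+\omega\sum_bQ^\eta(x',b)\Big].
\end{equation}
The \emph{gap} of an action is $\Delta(x,a)=\max_bQ^\eta(x,b)-Q^\eta(x,a)$.

\paragraph{Challenges for mathematical analysis:} To prove universality we may choose only rewards, transition probabilities and $\mu$. There is no external forcing. With the actor frozen the critic converges, and with the critic frozen the actor only increases $V$. Persistent motion therefore needs a critic error which regenerates itself despite discounting. In addition, a transition carries value backwards and both kinds of visits forwards, so each connection between two parts of the MDP creates unwanted couplings.

\paragraph{Overview of the proof:} Suppose that the critic underestimates values by at most $e$. The actor can then be misled only into actions with gap at most $e$. This costs at most $(1-\eta)e$ per step, so the next error is at most $\gamma(2-\eta)e$. This gives convergence below the threshold. Above the threshold, we construct a ring of states around which an error travels forever, provided that the states are visited according to a suitable schedule.

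The schedule is generated inside the MDP. A critic entry which is updated at a high rate $c$ lags behind its moving target $s$ by approximately $\dot s/c$, and $c$ depends on the policy at other states. Such entries act as the hidden units of a neural network with activation function $1/x$. We use this network to make further actors follow arbitrary differential equations. Some of them produce the schedule of the ring, while the ring keeps the targets $s$ moving. The remaining actors follow the prescribed vector field.

\section{Main Result}

\begin{assumption}\label{as:mdp}
The rewards lie in $[0,1]$, $\mu(x)>0$ for all $x$, and $P_g$ is irreducible and aperiodic for every strictly positive policy $g$.
\end{assumption}

\begin{assumption}\label{as:rates}
The learning rates $\alpha,\zeta>0$ and the exploration rate $\eta\in(0,1)$ are arbitrary constants.
\end{assumption}

Assumption \ref{as:rates} is in force throughout the paper.

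\begin{theorem}[Global Convergence]\label{thm:conv}
Let $\gamma(2-\eta)\le1$. For every MDP satisfying Assumption \ref{as:mdp}, every solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:conv}
Q_t\to Q^\eta,\qquad f_t(x,a)\to0\quad\text{whenever }\Delta(x,a)>0 .
\end{equation}
\end{theorem}

Let $I=[\frac14,\frac34]$ and $\mathbb T=\mathbb R/\mathbb Z$. A continuous time-periodic field $E:\mathbb T\times I^d\to\mathbb R^d$ is \emph{inward} if $E_i>0$ when $z_i=\frac14$ and $E_i<0$ when $z_i=\frac34$. After an affine change of variables, any continuous field on a compact subset of $\mathbb R^d$ extends to an inward field.

\begin{theorem}[Universality]\label{thm:univ}
Let $\gamma(2-\eta)>1$, let $E$ be an inward field and let $\varepsilon>0$. There are an MDP satisfying Assumption \ref{as:mdp}, states $y_1,\dots,y_d$, a $\mathbb T$-valued function $\varphi$ of the policy, and an open set $\cU$ of initial conditions with the following properties. Put
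\[
z_i=\frac{f(y_i,1)}{f(y_i,0)+f(y_i,1)} .
\]
For every solution of \eqref{eq:ode} which starts in $\cU$, and for all $t\ge0$:
\begin{itemize}
\item[(i)] $z\in I^d$, $f(y_i,0)+f(y_i,1)\ge1-\varepsilon$, $\dot\varphi$ lies between two positive constants, and
\[
\Big\|\frac{dz}{d\varphi}-E(\varphi,z)\Big\|\le\varepsilon ;
\]
\item[(ii)] there is a pair $(x,a)$ with $f_t(x,a)\ge\frac12$ and $\Delta(x,a)\ge c_0$.
\end{itemize}
The set $\cU$ contains a continuous family of points with $\varphi=0$ and $z=z^0$, where $z^0$ ranges over the interior of $I^d$. The number of actions and the constant $c_0>0$ depend only on $\gamma$ and $\eta$.
\end{theorem}

Let $t_0=0<t_1<\cdots$ be the times at which $\varphi=0$, for a solution starting in this family.

\begin{corollary}[Chaos and Computation]\label{cor:chaos}
Let $\gamma(2-\eta)>1$.
\begin{itemize}
\item[(a)] For every continuous map $\Phi:I^d\to I^d$ and every $\varepsilon>0$, there is an MDP for which $\|z(t_{j+1})-\Phi(z(t_j))\|\le\varepsilon$ for all $j\ge0$.
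\item[(b)] There is one MDP such that every infinite binary sequence occurs, for some initial condition, as the sequence of most probable actions at $y_1$ at the times $t_j$. In the variables $(f,Q)$, its ODE has positive topological entropy.
\item[(c)] Fix rational $\alpha,\zeta,\gamma,\eta$. Given an MDP, an initial condition, and a state at which the most probable action is eventually constant, it is PSPACE-hard to decide which action this is.
\end{itemize}
\end{corollary}

\begin{theorem}[The Online Algorithm]\label{thm:online}
In Theorem \ref{thm:univ}, fix $(\theta_0,Q_0)\in\cU$ and $\varepsilon'>0$. There is a constant $C$ such that the following holds with probability at least $1-C/N$. There is a piecewise $C^1$ curve $w$ which satisfies (i) and (ii) for all $t\ge0$, and the iterates \eqref{eq:alg} satisfy
\[
\sup_{k\ge0}\Big\|(\theta_k,Q_k)-w\Big(\sum_{j<k}\frac1{N+j}\Big)\Big\|\le\varepsilon'.
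\]
\end{theorem}

\begin{remark} We comment on the scope of these results.
\begin{itemize}
\item[(1)] The ODE converges on all MDPs and from all initial conditions if and only if $\gamma(2-\eta)\le1$. This is the threshold over all finite action sets. We do not determine the threshold for a fixed number of actions.
\item[(2)] Above the threshold the initial condition matters. By Lemma \ref{lem:monotone}, solutions with $Q_0=0$ converge for all $\gamma$ and $\eta$.
\item[(3)] The MDPs of Theorem \ref{thm:univ} are ergodic under every policy, but they contain very small transition probabilities. The theorem describes what is possible, and makes no claim about typical MDPs. The gap in (ii) occurs at states other than $y_1,\dots,y_d$.
\item[(4)] The construction uses that the actor's trajectory follows $f$ while the critic evaluates $g\neq f$. We do not prove universality for $\eta=0$, for a decaying exploration rate, or for single-trajectory variants.
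\end{itemize}
\end{remark}

\section{Convergence of Limit ODEs}

The maximum principle gives $\|Q_t\|\le\max\{\|Q_0\|,(1-\gamma)^{-1}\}$, so solutions exist for all time. Since $g\ge\omega$ and $\mu>0$, the rates $\rho(x)g(x,a)$ and $\kappa(x)$ lie between positive constants.

\subsection{Actor convergence}

\begin{lemma}\label{lem:dominated}
If $\liminf_{t\to\infty}[Q_t(x,a)-Q_t(x,b)]>0$, then $f_t(x,b)\to0$.
\end{lemma}
\begin{proof}
Omit $x$ from the notation and put $Z=\sum_ce^{\theta(c)}$. The sum $\sum_c\theta(c)$ is conserved, so $Z$ is bounded away from zero. For every action $c$,
\[
\frac{d}{dt}e^{-\theta(c)}=-\frac{\kappa A(c)}{Z}.
\]
Suppose that $\int_0^\infty dt/Z<\infty$. Then every $\theta(c)$ is bounded below, and by the conservation law also above. Thus $Z$ is bounded, which is a contradiction. Hence the integral diverges. Now
\[
\frac d{dt}\big(e^{-\theta(b)}-e^{-\theta(a)}\big)=\frac{\kappa\,[Q(a)-Q(b)]}{Z}
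\]
shows that $\theta(b)\to-\infty$, and so $f(b)=e^{\theta(b)}/Z\to0$.
\end{proof}

\subsection{Critic convergence}

Let $B(x,a)$ be the bracket in the critic equation of \eqref{eq:ode}. Put $\Pi=\operatorname{diag}(\rho(x)g(x,a))$ and $\bP((x,a),(x',b))=p(x'|x,a)g(x',b)$. Then $\dot Q=\Pi B$. Since $\sum_b\dot f(x,b)Q(x,b)=\kappa(x)\sum_bf(x,b)^2A(x,b)^2$, we have
\begin{equation}\label{eq:residual}
\dot B=-(\mathrm{Id}-\gamma\bP)\Pi B+\Upsilon,\qquad
\Upsilon(x,a)=\gamma(1-\eta)\sum_{x',b}p(x'|x,a)\kappa(x')f(x',b)^2A(x',b)^2 .
\end{equation}

\begin{lemma}\label{lem:monotone}
For any $\gamma$ and $\eta$, if $B\ge0$ at some time, then \eqref{eq:conv} holds.
\end{lemma}
\begin{proof}
The matrix in \eqref{eq:residual} has nonnegative off-diagonal entries and $\Upsilon\ge0$, so $B$ remains nonnegative. Hence $Q_t$ increases to a limit $Q_\infty$, and $B$ is integrable. By Lemma \ref{lem:dominated}, $f_t(x,\cdot)$ concentrates on the maximizers of $Q_\infty(x,\cdot)$. Thus $B_t$ converges to the residual of $Q_\infty$ in \eqref{eq:bellman}. This residual must be zero.
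\end{proof}

The error $e=Q^\eta-Q$ satisfies
\begin{equation}\label{eq:error}
\dot e(x,a)=\rho(x)g(x,a)\Big[\gamma\sum_{x',b}p(x'|x,a)\big((1-\eta)f(x',b)\Delta(x',b)+g(x',b)e(x',b)\big)-e(x,a)\Big].
\end{equation}
Let $\bar e=\limsup_t\max_{x,a}e_t(x,a)$ and $\underline e=\liminf_t\min_{x,a}e_t(x,a)$.

\begin{lemma}\label{lem:error}
We have $0\le\underline e\le\bar e\le\gamma(2-\eta)\bar e$. Moreover, $f_t(x,b)\to0$ whenever $\Delta(x,b)>\bar e$.
\end{lemma}
\begin{proof}
The lower and upper limits of each entry lie between those of its target. Hence \eqref{eq:error} gives $\underline e\ge\gamma\underline e$, so $\underline e\ge0$. If $\Delta(x,a)=0$, then $Q(x,a)-Q(x,b)=\Delta(x,b)-e(x,a)+e(x,b)$, and the last claim follows from Lemma \ref{lem:dominated}. Inserting it into \eqref{eq:error} gives $\bar e\le\gamma[(1-\eta)\bar e+\bar e]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
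By Lemma \ref{lem:error} it suffices to show that $\bar e=0$, and this is immediate if $\gamma(2-\eta)<1$. Suppose that $\gamma(2-\eta)=1$ and $\bar e>0$. We show that $B\ge0$ at some time, which contradicts Lemma \ref{lem:monotone}.

In the variables $(f,Q)$, the ODE is smooth up to the boundary of the simplices. The set of limit points of the solution is compact and invariant in both time directions. On this set $e\le\bar e$, and $f$ is supported on actions with gap at most $\bar e$. At some limit point $e(x,a)=\bar e$ for some pair, and therefore $\dot e(x,a)=0$. By \eqref{eq:error}, at every successor $x'$ of $(x,a)$ we have $e(x',\cdot)=\bar e$, and $f(x',\cdot)$ is supported on actions with gap exactly $\bar e$. By irreducibility this holds at all states. Define
\[
m_t=\max_x\sum_{b:\ \Delta(x,b)\ne\bar e}f_t(x,b)>0 .
\]
We have shown that there are times $\tau_0$ at which $m$ and $\|e-\bar e\|$ are both arbitrarily small.

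Fix a small $\delta>0$. The constants $c,C$ below do not depend on $\delta$ or $\tau_0$. Take $\tau_0$ at which both quantities are less than $\delta$, and let $\tau_1\le\infty$ be the first later time with $m=\delta$. Between $\tau_0$ and $\tau_1$, the maximum principle for \eqref{eq:error} gives $\|e-\bar e\|\le C\delta$. Hence $A(x,b)=\bar e-\Delta(x,b)+O(\delta)$. It follows that $\|\dot\theta\|\le C\delta$, that $\log m$ is $C\delta$-Lipschitz, and that some entry of $\Upsilon$ is at least $cm^2$.

Let $\Psi(t,s)\ge0$ be the propagator of the homogeneous part of \eqref{eq:residual}. Since $\bP$ is irreducible and its nonzero entries are bounded below, all entries of $\Psi(t,s)$ are at least $c$ when $\frac12\le t-s\le1$. If $B'$ solves the homogeneous equation, then $y=(\mathrm{Id}-\gamma\bP)^{-1}B'$ satisfies $\dot y=-\Pi(\mathrm{Id}-\gamma\bP)y+O(\delta\|y\|)$. Thus $\|\Psi(t,s)\|\le Ce^{-c(t-s)}$ between $\tau_0$ and $\tau_1$. Variation of constants gives
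\[
\min_{x,a}B_t(x,a)\ge c\,m_t^2-Ce^{-c(t-\tau_0)},\qquad \tau_0+1\le t\le\tau_1 .
\]
If $\tau_1=\infty$, the right-hand side is eventually positive, because $m_t\ge m_{\tau_0}e^{-C\delta(t-\tau_0)}$ and $\delta$ is small. Otherwise $m_{\tau_1}=\delta$ and $\tau_1-\tau_0\ge\log(\delta/m_{\tau_0})/(C\delta)$. The right-hand side is then positive at $\tau_1$, provided that $m_{\tau_0}$ was chosen small enough.
\end{proof}

\section{Universality of Limit ODEs}

From now on $\gamma(2-\eta)>1$. The proof of Theorem \ref{thm:univ} has four steps:
\begin{itemize}
\item Keep a critic error circulating on a ring, treating the visiting rates as controls.
\item Express the controls through the policies of additional states.
\item Realize the differential equations of these policies by the lag of critic entries.
\item Turn the resulting network into an ergodic MDP.
\end{itemize}

\subsection{Traps and networks}

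Each step introduces small errors, so we need a robust notion of invariance. A \emph{$\delta$-solution} of a continuous vector field $X$ is a piecewise $C^1$ curve with $\|\dot w-X(w)\|\le\delta$. A pair of closed sets $\cI\subset\cK$ is a \emph{trap with tolerance $\delta>0$} if every $\delta$-solution starting in $\cI$ remains in $\cK$. The tolerance may always be decreased. Traps are preserved by a constant rescaling of time, and by smooth changes of coordinates whose derivative and inverse derivative are bounded on $\cK$.

\begin{lemma}\label{lem:lift}
Let $(\cI,\cK)$ be a trap for $X$ with tolerance $\delta$, and let $\cD$ be a product of closed intervals, possibly unbounded. Consider a continuous system $\dot w=X_1(w,e)$, $\dot e=X_2(w,e)$ defined near $\cK\times\cD$. Suppose that $\|X_1-X\|\le\delta/2$ on $\cK\times\cD$. Suppose also that, for $w\in\cK$ and $e$ on a face of $\cD$, the corresponding component of $X_2$ points inward and has size at least $c>0$. Then $(\cI\times\cD,\cK\times\cD)$ is a trap with tolerance $\delta'=\min\{\delta/4,c/2\}$, and the $\delta'$-solutions starting in $\cI\times\cD$ project to $\delta$-solutions of $X$.
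\end{lemma}
\begin{proof}
Suppose that such a $\delta'$-solution has a finite exit time from $\cK\times\cD$. By continuity, $w$ is a $\delta$-solution of $X$ until slightly after this time, so it remains in $\cK$. Every coordinate of $e$ which is at an endpoint at this time moves inward. Hence the curve does not exit.
\end{proof}

Suppose that $f(x,\cdot)$ is supported on $\{0,1\}$, and put $\vartheta=\theta(x,1)-\theta(x,0)$. The actor equation becomes $\dot\vartheta=2\kappa(x)f(x,0)f(x,1)[Q(x,1)-Q(x,0)]$. In the coordinate $u_x=\vartheta+\sinh\vartheta$ it reads
\begin{equation}\label{eq:u}
\dot u_x=\kappa(x)[Q(x,1)-Q(x,0)],\qquad f(x,1)=S(u_x),
\end{equation}
where $S:\mathbb R\to(0,1)$ is an increasing diffeomorphism with $S(-u)=1-S(u)$.

It is convenient to work first with an idealized MDP, which we call a \emph{network}. It has a finite set of nodes, each with $K$ actions, and the following data.
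\begin{itemize}
\item A node is either \emph{binary}, with $f(x,1)=1-f(x,0)=S(u_x)$, or \emph{unary}, with $f(x,0)=1$. As before, $g=\omega+(1-\eta)f$.
\item There are rewards $r$, a \emph{direct} kernel $p$ and a \emph{delayed} kernel $p'$, with $\sum_{x'}(p+p')(x'|x,a)<1$.
\item There are nonnegative \emph{source} vectors $\iota$ and $\jmath$. They determine the rates through
\begin{equation}\label{eq:rates}
\rho=\iota+\rho(P_g+P'_g),\qquad \kappa=\jmath+\gamma\kappa P_f .
\end{equation}
\end{itemize}
A pair $(x,a)$ is \emph{live} if $p(\cdot|x,a)\ne0$. The network ODE consists of \eqref{eq:u} at binary nodes and of the critic equation in \eqref{eq:ode} at live pairs. At the other pairs we set $Q=r$. Thus a delayed transition carries critic visits, but no value and no actor visits.

\subsection{A circulating critic error}\label{sec:ring}

Choose a rational $q\in(0,1)$ such that $\beta=\gamma q$ satisfies $\beta(2-\eta)>1$. Equivalently,
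\[
M:=\frac{\beta(1-\eta)}{1-\beta}>1 .
\]
Note that $\beta(1-\eta+M)=M$. The \emph{ring} consists of binary nodes $k\in\mathbb Z/n\mathbb Z$. With probability $q$, action $0$ leads directly from $k$ to $k-1$, and every other action leads directly from $k$ to itself. The rewards are $r(k,a)=\omega-\one_{\{a=1\}}$. Put
\[
v_k=S(u_k),\qquad D_k(a)=r(k,a)-Q(k,a),\qquad W_k=-V(k)=(1-\eta)v_k+\sum_ag_k(a)D_k(a).
\]
The equations of the ring are
\begin{equation}\label{eq:ring}
\begin{aligned}
\dot D_k(0)&=\rho_kg_k(0)[\beta W_{k-1}-D_k(0)],\\
\dot D_k(a)&=\rho_kg_k(a)[\beta W_k-D_k(a)]\qquad(a\ge1),\\
\dot u_k&=\kappa_k[D_k(0)-D_k(1)-1].
\end{aligned}
\end{equation}
We call the last bracket the \emph{drift} of node $k$. The rates solve
\[
\rho_k=\iota_k+q(1-g_k(0))\rho_k+qg_{k+1}(0)\rho_{k+1},\qquad
\kappa_k=\jmath_k+\beta v_k\kappa_k+\beta(1-v_{k+1})\kappa_{k+1}.
\]
If $\iota_k=0$, then both $g_k(0)\rho_k$ and $(1-q)\rho_k$ are at most $qg_{k+1}(0)\rho_{k+1}$. The analogous bounds hold for $\kappa$. Therefore, for $1\le i<n$,
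\begin{align}
&\iota_j\le\rho_j\le\frac{\iota_j}{1-q},\qquad \rho_{j-i}\le\frac{q^i\iota_j}{(1-q)^2}&&\text{if $\iota$ is supported at $j$},\label{eq:rhobound}\\
&\jmath_j\le\kappa_j,\qquad\kappa_{j-i}\le\frac{(1-v_j)\kappa_j}{1-\beta}&&\text{if }\jmath_{j-1}=\dots=\jmath_{j-i}=0.\label{eq:kappabound}
\end{align}
A nonzero source makes the corresponding rate positive on the whole ring.

We add memory variables $s_k$ and a clock $\varphi\in\mathbb T$, which is driven by the ring itself:
\begin{equation}\label{eq:clock}
\dot s_k=\ell_k(W_k-s_k),\qquad \dot\varphi=\frac{\lambda}{6n},\qquad\lambda=\sum_k\psi_k(\varphi)(W_k-s_k).
\end{equation}
In this subsection $\iota_k,\jmath_k,\ell_k$ are controls.

\begin{lemma}\label{lem:ring}
There are $K$, $n$, smooth functions $\psi_k$, and smooth bounded nonnegative feedback laws $\iota_k(\varphi)$, $\jmath_k(\varphi,u)$, $\ell_k(\varphi)$, depending only on $\gamma$ and $\eta$, such that \eqref{eq:ring}, \eqref{eq:clock} has a compact trap $(\cI_0,\cK_0)$. The set $\cI_0$ has an interior point with $\varphi=0$. On $\cK_0$ we have $\lambda>0$, $|D_k(a)|\le M+1$ and $\max_kv_k\ge\frac23$.
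\end{lemma}

\begin{proof}
\emph{The schedule.} Divide $\mathbb T$ into $n$ consecutive steps $k=0,\dots,n-1$, and each step into six arcs of length $1/(6n)$. Let $\chi_{k,i}(\varphi)\ge0$ be smooth, supported inside arc $i$ of step $k$, with integral $1/(6n)$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On each arc of step $k$ only one control is nonzero:
\[
\begin{array}{c|l|l}
\text{arc}&\text{control}&\text{purpose}\\ \hline
1&\iota_k=T_2\chi_{k,1}&\text{evaluate the bad action $1$ at $k$}\\
2&\iota_{k+1}=T_1\chi_{k,2}&\text{copy its poor value to action $0$ at $k+1$}\\
3&\jmath_{k+1}=T_3\chi_{k,3}\Theta(U-u_{k+1})&\text{switch $k+1$ to action $1$}\\
4&\ell_{k-1}=\chi_{k,4}&\text{refresh a memory variable}\\
5&\jmath_k=T_3\chi_{k,5}\Theta(u_k+u_*+2)&\text{switch $k$ back to action $0$}\\
6&\iota_k=T_2\chi_{k,6}&\text{erase the error at $k$}
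\end{array}
\]
Let $(\psi_k)$ be a smooth partition of unity such that, in step $k$, we have $\psi_k=1$ on arcs 1--3, $\psi_k+\psi_{k+1}=1$ on arc 4, and $\psi_{k+1}=1$ on arcs 5--6.

\emph{The constants.} Put
\[
\epsilon_0=\min\Big\{\frac{M-1}5,\frac{1-\eta}{10}\Big\},\qquad\epsilon_1=\frac{(1-\beta)\epsilon_0}4,\qquad\lambda_-=\frac{1-\eta}2,\qquad\lambda_+=M+2 .
\]
Then $\beta(\epsilon_0+4\epsilon_1)<\epsilon_0$. Choose $T_1$, $K$, $T_2$ and $n\ge4$, in this order, such that
\[
(M+1)e^{-(1-\eta)T_1/(2\lambda_+)}\le\epsilon_0,\qquad
\frac{2(M+1)}K\max\Big\{1,\frac{T_1}{(1-q)\lambda_-}\Big\}\le\epsilon_1,
\]
\[
\frac{\omega\epsilon_1T_2}{\lambda_+}\ge M+1,\qquad
\frac{(M+1)q^{n-2}\max\{T_1,T_2\}}{(1-q)^2\lambda_-}<\epsilon_1 .
\]
Define $u_*>0$ by $S(-u_*)=1/K$, and let
\[
L=\frac{2(M+2)}{1-\beta}\int_{-u_*-2}^{2U}(1-S(u))\,du .
\]
Since $S(u)\to1$, we have $L=o(U)$ as $U\to\infty$. We can therefore choose $U>2$, and then $T_3$, such that
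\begin{equation}\label{eq:U}
L<U,\quad \frac{M+2}{(1-\beta)\epsilon_0}\int_{-u_*-2-nL}^{U}(1-S(u))\,du\le\frac U2-u_*,\quad
\frac{\epsilon_0T_3}{\lambda_+}\ge2U+u_*+2+nL .
\end{equation}
Let $\Sigma_k$ be the compact box defined by the following conditions, for all actions $a$:
\begin{itemize}
\item[(a)] $-\epsilon_0\le D_j(a)\le M+\epsilon_0$ and $|s_j|\le2\epsilon_0$ for all $j$;
\item[(b)] $D_j(a)\le\epsilon_0$ for $j\ne k,k+1$, and $D_{k+1}(a)\le\epsilon_0+2\epsilon_1$;
\item[(c)] $U/2\le u_k\le2U$, and $-u_*-2-iL\le u_{k-i}\le-u_*$ for $1\le i<n$.
\end{itemize}
We show that step $k$ takes $\Sigma_k$ into $\Sigma_{k+1}$.

\emph{General observations.} Under (a), the targets of all entries $D_j(a)$ lie in $[-\beta\epsilon_0,M+\beta\epsilon_0]$. So the bounds on $D$ in (a) persist, and they become strict on arc 1. Entries differ from their targets by less than $M+1$, and drifts have absolute value less than $M+2$.

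If $u_j\ge u_*$, then $\lambda_-\le W_j-s_j\le\lambda_+$. We shall see on each arc, independently of its duration, that $u_j\ge u_*$ whenever $\psi_j>0$. Hence the arc is traversed, and
\[
1/\lambda_+\le\int\chi_{k,i}\,dt\le1/\lambda_- .
\]
By \eqref{eq:rhobound} and the choice of $n$, an arc with critic source at $j$ changes the entries of nodes $j+1$ and $j+2$ by less than $\epsilon_1$.

Call node $j$ \emph{low} if $u_j\le-u_*$ and all its entries are at most $\epsilon_0+3\epsilon_1$. Then $W_j\le\epsilon_0+4\epsilon_1$, so $\beta W_j<\epsilon_0$. Consequently, while $j-1$ is low and $u_j\le-u_*$, the bounds $D_j(\cdot)\le\epsilon_0$ persist. They become strict as soon as $\rho_j>0$.

\emph{Arc 1.} Node $k+1$ stays low, so all nodes $j\ne k,k+1$ keep their bounds in (b). Let $m=\min_{a\ge1}D_k(a)$. Since $v_k\ge1-1/K$ and $g_k(0)\le2/K$, we have $W_k\ge1-\eta+m-2\epsilon_1$. Thus, if $m\le M-\epsilon_0$,
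\[
\beta W_k-m\ge(1-\beta)(M-m)-2\epsilon_1\ge2\epsilon_1 ,
\]
and $m$ increases at rate at least $2\omega\epsilon_1\rho_k$. By the choice of $T_2$, the arc ends with $m\ge M-\epsilon_0$. This bound persists on arc 2, and it gives $\beta W_k\ge M-\epsilon_0$ there.

\emph{Arc 2.} The entries of node $k+2$ stay below $\epsilon_0+\epsilon_1$, so the nodes $j\ne k,k+1,k+2$ keep their bounds. We have $g_{k+1}(0)\ge(1-\eta)/2$ and $g_{k+1}(1)\le2/K$. By the choices of $T_1$ and $K$, the arc ends with
\[
D_{k+1}(0)\ge M-2\epsilon_0,\qquad D_{k+1}(1)\le\epsilon_0+4\epsilon_1\le2\epsilon_0 .
\]
The drift of $k+1$ is now at least $M-1-4\epsilon_0\ge\epsilon_0$. Every other drift is at most $3\epsilon_0-1\le-\frac12$. The drifts do not change on arcs 3--5.

\emph{Arc 3.} The variable $u_{k+1}$ increases and cannot pass $U$. All other $u_j$ decrease strictly. By \eqref{eq:kappabound},
\[
|\dot u_k|\le\frac{M+2}{(1-\beta)\epsilon_0}(1-S(u_{k+1}))\,\dot u_{k+1}.
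\]
So $u_k\ge u_*$ throughout the arc, by \eqref{eq:U}. By the choice of $T_3$, the arc ends with $u_{k+1}\in[U-1,U]$.

\emph{Arc 4.} Both $u_k$ and $u_{k+1}$ are at least $u_*$. Apart from the clock, only $s_{k-1}$ moves. Its target lies in $(-2\epsilon_0,2\epsilon_0)$, since $k-1$ is low. Thus its bounds in (a) become strict.

\emph{Arc 5.} Again $u_{k+1}$ increases and the other $u_j$ decrease. The arc ends with $u_k\in[-u_*-2,-u_*-1]$. By \eqref{eq:kappabound},
\[
|\dot u_j|\le\frac{2(M+2)}{1-\beta}(1-S(u_k))\,|\dot u_k|
\]
for $j\ne k,k+1$ on arcs 3 and 5, and for $j=k+1$ on arc 5. The total displacement in each of these cases is less than $L$. Hence condition (c) of $\Sigma_{k+1}$ holds strictly.

\emph{Arc 6.} The entries of node $k+2$ stay below $\epsilon_0+2\epsilon_1$. So the nodes $j\ne k,k+1,k+2$, which include $k-1$, keep their bounds. Let now $m=\max_aD_k(a)$. All targets at node $k$ are at most
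\[
\beta\max\{m,\epsilon_0\}+\epsilon_1\le\max\{m,\epsilon_0\}-3\epsilon_1 .
\]
By the choice of $T_2$, the arc ends with $m<\epsilon_0$. Hence condition (b) of $\Sigma_{k+1}$ holds strictly.

\emph{Conclusion.} After a full turn of the clock, $\Sigma_0$ has been mapped into its interior, with $\lambda\ge\lambda_-$ along the way. Let $\cK_0$ be a small compact neighbourhood of the union of these orbit segments, and let $\cI_0=\{|\varphi|\le\delta\}\times\Sigma_0$. By compactness and Gronwall's inequality, for small $\delta$ every $\delta$-solution from $\cI_0$ stays in $\cK_0$ for one turn and arrives in $\{0\}\times\Sigma_0$. Iterating proves the lemma.
\end{proof}

\subsection{Expressing the controls through policies}

We introduce a set $\cY$ of further binary nodes, with $z_y=S(u_y)$ and $\bz=(z_y)_{y\in\cY}$. It consists of:
\begin{itemize}
\item the nodes $y_1,\dots,y_d$, whose probabilities form the vector $z$;
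\item two clock nodes, whose probabilities are written as $(\frac12,\frac12)+\varrho(\cos2\pi\varphi,\sin2\pi\varphi)$;
\item one \emph{valve} for each control $\jmath_k$, and a \emph{chain} of $n'$ valves for each control $\iota_k$ and $\ell_k$.
\end{itemize}
Let $G(\xi)=\omega+(1-\eta)\xi$, and fix an integer $J\ge2+2\max_k\sup\jmath_k$. We replace the feedback laws by
\begin{equation}\label{eq:valves}
\jmath_k=Jz_y,\qquad \iota_k=\prod_y\frac{G(z_y)}{G(\frac12)},\qquad\ell_k=\prod_y\frac{G(z_y)}{G(\frac12)},
\end{equation}
where $y$ runs over the valves of the control in question. Chains are needed because exploration prevents a single valve from shutting off the critic's visits.

Let $\sigma\in(0,1)$, and let $F(\varphi,u)$ be the law of Lemma \ref{lem:ring} for one of the controls. We define a reference position $z_y^*$ for its valves, at which \eqref{eq:valves} equals $F+\sigma$. For a single valve, $z_y^*=(F+\sigma)/J$. For a chain, $G(z_y^*)=G(\frac12)(F+\sigma)^{1/n'}$, where $n'$ is so large that $z_y^*\in[\frac13,\frac23]$. Choose $\sigma'>0$ so small that the inequalities $|z_y-z_y^*|\le\sigma'$ keep every valve in a compact subset of $(0,1)$ and every control in $[F+\sigma/2,F+2\sigma]$.

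Let $J_{yk}=J$ if $y$ is the valve of $\jmath_k$, and $J_{yk}=0$ otherwise. Extend $E$ continuously beyond the cube. The \emph{closed-loop system} consists of \eqref{eq:ring}, \eqref{eq:clock}, \eqref{eq:valves} and
\begin{equation}\label{eq:closed}
\begin{aligned}
\dot z&=\frac\lambda{6n}E(\varphi,z),\qquad\dot\varrho=-\lambda\big(\varrho-\tfrac14\big),\\
\dot z_y&=-T_4\lambda(z_y-z_y^*)-S'(u_y)\sum_kJ_{yk}W_k\qquad\text{for valves }y.
\end{aligned}
\end{equation}
The last term anticipates an unwanted coupling: a valve which sends actor visits to the ring will also receive value from it.

\begin{lemma}\label{lem:closed}
For small $\sigma$, and then large $T_4$, the closed-loop system has a compact trap $(\cI_1,\cK_1)=(\cI_0\times\cD,\cK_0\times\cD)$. Here $\cD$ is given by $z\in I^d$, $\varrho\in[\frac18,\frac38]$ and $|z_y-z_y^*|\le\sigma'$ for the valves. There are continuous functions $F_{yk}$ such that
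\begin{equation}\label{eq:form}
\dot u_y=\sum_kF_{yk}(\bz,v)\,\ell_k(W_k-s_k)-\sum_kJ_{yk}W_k,\qquad y\in\cY .
\end{equation}
\end{lemma}
\begin{proof}
On $\cK_0\times\cD$, the equations for $(D,u,s,\varphi)$ differ from those of Lemma \ref{lem:ring} by $O(\sigma)$. Since $\lambda$ has a positive lower bound, $z$ and $\varrho$ move inward on their faces. The derivative of $z_y^*$ and the last term in \eqref{eq:closed} are bounded independently of $T_4$. So $z_y-z_y^*$ also moves inward when $T_4$ is large, and Lemma \ref{lem:lift} applies.

Apart from the term containing $J_{yk}$, every $\dot z_y$, including those of the clock nodes, has the form $\lambda Y_y(\bz,v)$ with $Y_y$ continuous. Since $\ell_k\ge\sigma/2$, we may take $F_{yk}=Y_y\psi_k/(S'(u_y)\ell_k)$.
\end{proof}

\subsection{A neural network in the critic table}

The factor $\ell_k(W_k-s_k)$ in \eqref{eq:form} is $\dot s_k$. We shall measure it by the lag of critic entries which track $s_k$.

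\begin{lemma}\label{lem:approx}
The functions $\xi\mapsto1/(1+b\cdot\xi)$, with $b\in[0,\infty)^m$, span a dense subspace of the continuous functions on any compact subset of $[0,\infty)^m$.
\end{lemma}
\begin{proof}
Every monomial in $\xi$ is a nonzero multiple of a partial derivative in $b$ at $b=0$. It is therefore a uniform limit of forward difference quotients. Apply the Weierstrass theorem.
\end{proof}

\begin{lemma}\label{lem:network}
For every $\delta>0$ there is a network with a compact trap $(\cI_2,\cK_2)$. In smooth coordinates, this trap is the product of $(\cI_1,\cK_1)$ with a box. On $\cK_2$, the derivatives of the closed-loop variables differ from the closed-loop field by at most $\delta/2$, and $|Q|\le M+2$. The network contains the ring, no direct transition leaves the ring, and all rewards outside the ring are zero.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is a tolerance of $(\cI_1,\cK_1)$ in the coordinates $(D,s,(u_k),(u_y))$. Let $\Lambda$ be a large integer. Implied constants do not depend on $\Lambda$. All sources and transitions which are not mentioned are zero, including the sources on the ring.

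\emph{Valves and memory nodes.} Put $\jmath(y)=\Lambda^9$ for all $y\in\cY$. Put $\iota(y)=\Lambda^2$, except at the valves of a chain after the first. Within a chain, action 1 leads to the next valve by a delayed transition of probability $\frac12$. No other transition will enter $\cY$. Thus $\kappa(y)=\Lambda^9$, and $\Lambda^{-2}\rho(y)$ is a smooth positive function of $\bz$ which does not depend on $\Lambda$.

For each $k$ add a unary node $\bar k$, whose action 1 leads directly to $k$ with probability $\Lambda^{-1}$. Action 1 of the last valve of $\iota_k$ leads to $k$ by a delayed transition of probability $2^{n'-1}G(\frac12)^{-n'}\Lambda^{-2}$. Action 1 of the last valve of $\ell_k$ leads to $\bar k$ by a delayed transition of $\omega^{-1}$ times this probability. Action 1 of the valve of $\jmath_k$ leads directly to $k$ with probability $J/(\gamma\Lambda^9)$. These transitions deliver critic inflows $\iota_k$ and $\ell_k/\omega$, and actor inflow $\jmath_k$, exactly as given by \eqref{eq:valves}.

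\emph{Hidden units.} Define a vector $\xi$, indexed by binary nodes and actions $a\in\{0,1\}$, by
\[
\xi(y,a)=\Lambda^{-2}\rho(y)g(y,a),\qquad\xi(k,a)=\rho_kg_k(a),
\]
where $\rho_k$ is the rate in the closed-loop system. This vector is a smooth positive function of $(\bz,v)$. It determines $(\bz,v)$, because $g(x,1)/g(x,0)$ determines $f(x,1)$. By compactness, $F_{yk}$ is a continuous function of $\xi$ on $\cK_1$. Lemma \ref{lem:approx} gives a finite set $\cH$, indices $k(h)$, vectors $b_h\ge0$ and real numbers $c_{yh}$, all independent of $\Lambda$, such that the replacement of $F_{yk}$ by
\[
\sum_{h:\ k(h)=k}\frac{c_{yh}}{\Xi_h},\qquad\Xi_h=1+b_h\cdot\xi,
\]
changes \eqref{eq:form} by at most $\delta/4$ on $\cK_1$.

Add a unary node for each $h\in\cH$, with $\iota(h)=1/(\omega\Lambda)$. Each of its actions returns to $h$ by a delayed transition of probability $1-\Lambda^{-2}$. Its action 1 also leads directly to $\overline{k(h)}$ with probability $\Lambda^{-3}$. For $a\in\{0,1\}$, add delayed transitions to $h$ from $(k,a)$ with probability $b_h(k,a)/(\omega\Lambda)$, and from $(y,a)$ with probability $b_h(y,a)/(\omega\Lambda^3)$.

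\emph{Output weights.} At a unary node only action 1 is live, so $V(x)=\omega Q(x,1)$. Introduce coordinates $s_k$ and $\hat s_h$ by
\[
V(\bar k)=-\gamma\omega\Lambda^{-1}s_k,\qquad V(h)=-(\gamma\omega)^2\Lambda^{-4}\hat s_h .
\]
The critic equations at these nodes become
\begin{equation}\label{eq:cells}
\dot s_k=\omega\rho(\bar k)(W_k-s_k),\qquad\dot{\hat s}_h=\omega\rho(h)(s_{k(h)}-\hat s_h).
\end{equation}
Define coefficients $\Gamma_{yx}=O(\Lambda^5)$ by the identity
\[
\sum_hc_{yh}\Lambda(s_{k(h)}-\hat s_h)=\sum_{x\text{ unary}}\Gamma_{yx}V(x).
\]
Let action 1 of $y$ lead directly to $x$ with probability $\Gamma_{yx}^+/(\gamma\Lambda^9)$, and action 0 with probability $\Gamma_{yx}^-/(\gamma\Lambda^9)$. Here $\pm$ denote the positive and negative parts. This completes the network. For large $\Lambda$, all row sums are less than one.

\emph{The rates.} A unary node passes on no actor visits, because $f(x,1)=0$ there. So the actor rates on the ring are exactly those of the closed-loop system.

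The critic rate at $h$ is $\Lambda^2$ times its inflow from its source and from other nodes. The output weights add inflows $O(\Lambda^{-2})$ at unary nodes, and the valves of the $\jmath_k$ add inflows $O(\Lambda^{-7})$ on the ring. The only remaining feedback is the loop from the ring through $h$ and $\bar k$ back to the ring. Its gain is $O(\Lambda\cdot\Lambda^{-3}\cdot\Lambda^{-1})$. Solving \eqref{eq:rates} therefore gives, uniformly on $\cK_1$,
\begin{equation}\label{eq:netrates}
\rho(k)=\rho_k+O(\Lambda^{-1}),\qquad\omega\rho(\bar k)=\ell_k+O(\Lambda^{-1}),\qquad\omega\rho(h)=\Lambda\Xi_h+O(1).
\end{equation}

\emph{The trap.} Besides the closed-loop variables, we use the coordinates
\[
e_h=\Lambda(s_k-\hat s_h)-\frac{\ell_k(W_k-s_k)}{\Xi_h},\qquad
e_{y,a}=\Lambda^9\Big[Q(y,a)-\gamma\sum_xp(x|y,a)V(x)\Big],
\]
where $k=k(h)$ and $(y,a)$ is live. Restrict them to the box $\|e\|\le\Lambda^{-1/2}$. By \eqref{eq:u},
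\[
\dot u_y=\sum_hc_{yh}\frac{\ell_{k(h)}(W_{k(h)}-s_{k(h)})}{\Xi_h}-\sum_kJ_{yk}W_k+O(\Lambda^{-1/2}).
\]
Together with \eqref{eq:cells} and \eqref{eq:netrates}, this shows that the closed-loop field is reproduced up to $\delta/4+O(\Lambda^{-1/2})$. In particular, the closed-loop variables have derivatives $O(1)$. The same is true of $\hat s_h$, since $s_{k(h)}-\hat s_h=O(\Lambda^{-1})$.

The quantity $\Lambda^9\gamma\sum_xp(x|y,a)V(x)$ is a linear combination of the $s_k$, $\hat s_h$ and $W_k$, with coefficients $O(\Lambda)$. Differentiating the new coordinates, we obtain
\[
\dot e_h=-\Lambda\Xi_he_h+O(1),\qquad\dot e_{y,a}=-\rho(y)g(y,a)e_{y,a}+O(\Lambda).
\]
On the faces of the box, the restoring terms have orders $\Lambda^{1/2}$ and $\Lambda^{3/2}$, respectively. They dominate for large $\Lambda$, and Lemma \ref{lem:lift} applies. Finally, $|Q|\le M+2$ on the ring, and $Q=O(\Lambda^{-1})$ elsewhere.
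\end{proof}

\subsection{Construction of the MDP}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Take a network from Lemma \ref{lem:network}, and let $\tau>0$ be small. Implied constants may now depend on the network, but not on $\tau$.

\emph{States and transitions.} The states are the nodes $x$, a waiting state $x^\circ$ for each node, and a hub $o$. Direct transitions are kept. A delayed transition to $x$ becomes a transition to $x^\circ$. The remaining probability of every action at a node goes to $o$. Under all actions, $x^\circ$ moves to $x$ with probability $\tau$, and $o$ moves to each $x^\circ$ with probability $\tau^2(\iota(x)+\tau)/\alpha$. Otherwise these auxiliary states stay where they are. The chain is irreducible and aperiodic under every policy.

\emph{Rewards and initial distribution.} Call an action \emph{disabled} if $a\ge2$ at a binary node, or $a\ge1$ at a unary node. Let $n_x$ be the number of disabled actions at $x$, and let $R=4(M+3)$. We add
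\[
r^\sharp(x,a)=R\omega n_x-R\,\one_{\{a\text{ disabled}\}}
\]
to the network reward. For network policies, $\sum_ag(x,a)r^\sharp(x,a)=0$. Auxiliary states have reward zero.

All rewards now lie in $[-R-1,R+1]$. Mapping this interval affinely onto $[0,1]$, and changing $Q$ accordingly, is equivalent to keeping the rewards and replacing $\zeta$ by $\zeta'=\zeta/(2R+2)$. We work with the latter description. Put
\[
\mu(x)=\frac{\tau^2(\jmath(x)+\tau)}{(1-\gamma)\zeta'},\qquad\mu(x^\circ)=\tau^2,
\]
and give the remaining mass to $o$.

\emph{Visiting measures.} Below, $P$ and $P'$ refer to the kernels of the network. Eliminating the waiting states from the stationarity equations gives, on the nodes,
\[
\alpha\pi^g=\pi^g(o)\,\tau^2(\iota+\tau)(\mathrm{Id}-P_g-P_g')^{-1}.
\]
Hence the nodes have mass $O(\tau^2)$, the waiting states have mass $O(\tau)$, and $\pi^g(o)=1-O(\tau)$. Under $\nu^f$, the total mass outside the hub is $O(\tau^2)$. So the waiting states send only $O(\tau^3)$ to the nodes, and on the nodes
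\[
\zeta'\nu^f=\tau^2\big[\jmath\,(\mathrm{Id}-\gamma P_f)^{-1}+O(\tau)\big].
\]
After division by $\tau^2$, the rates in \eqref{eq:ode} therefore agree with \eqref{eq:rates} up to $O(\tau)$.

\emph{The trap.} The network variables are $u_x=\vartheta+\sinh\vartheta$ at binary nodes, and $Q-r^\sharp$ at live pairs. Let $\bar\theta(x)$ be the mean of $\theta(x,a)$ over the actions which are not disabled. The remaining coordinates, and their ranges, are:
\begin{itemize}
\item $Q$ at auxiliary states, and $Q-r^\sharp-r$ at pairs which are not live, in $[-\sqrt\tau,\sqrt\tau]$;
\item $\theta(x,b)-\bar\theta(x)$ for disabled $b$, in $(-\infty,\log\tau]$;
\item $\bar\theta(x)$, and $\theta$ at auxiliary states, in $\mathbb R$.
\end{itemize}
On the product of $\cK_2$ with this set, every disabled action has probability at most $\tau$. Thus $V$ agrees with the network value up to $O(\sqrt\tau)$ at nodes, and $|V|\le\sqrt\tau$ at auxiliary states. In the time variable $\tau^2t$, the network variables follow the network ODE up to $O(\sqrt\tau)$.

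Coordinates of the first kind have targets of absolute value at most $\gamma\sqrt\tau+O(\tau)<\sqrt\tau$, so they move inward on their faces. For disabled $b$ we have $A(x,b)\le2(M+3)-\frac34R<0$. Hence $\theta(x,b)$ decreases, and $\bar\theta(x)$ increases because $\sum_a\dot\theta(x,a)=0$. On the face $\theta(x,b)-\bar\theta(x)=\log\tau$, the probability $f(x,b)$ is at least a constant times $\tau$. So, for fixed $\tau$, all inward speeds are bounded below. Lemma \ref{lem:lift} gives a trap $(\cI_3,\cK_3)$ for \eqref{eq:ode}.

\emph{Conclusion.} Let $\cU$ be the interior of $\cI_3$. Its product structure provides the continuous family in the theorem. Let $\delta_1>0$ be arbitrary, and choose the tolerances in the last two applications of Lemma \ref{lem:lift} small enough. Then there is $\delta_3>0$ such that every $\delta_3$-solution of \eqref{eq:ode} from $\cU$ stays in $\cK_3$ and satisfies
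\[
\Big|\tau^{-2}\dot\varphi-\frac\lambda{6n}\Big|\le\delta_1,\qquad\Big\|\tau^{-2}\dot z-\frac\lambda{6n}E(\varphi,z)\Big\|\le\delta_1 .
\]
Since $\lambda$ lies between positive constants on $\cK_0$, this proves (i) when $\delta_1$ and $\tau$ are small.

For (ii), some ring state has $v_k\ge\frac23$, and hence $f(k,1)\ge\frac12$. Under any policy the auxiliary states have value $O(\tau)$. So on the ring, $Q^\eta$ is within $O(\tau)$ of the solution of \eqref{eq:bellman} with value zero outside the ring. That solution is invariant under rotation. Actions 0 and 1 stay on the ring with the same probability $q$, and their rewards differ by 1. Thus $\Delta(k,1)\ge1-O(\tau)$. After the normalization of the rewards, we may take $c_0=1/(4R+4)$.
\end{proof}

\subsection{Chaos and computation}

\begin{proof}[Proof of Corollary \ref{cor:chaos}]
(a) We use the two-phase iteration of Branicky \cite{Branicky}. Let $\chi_1,\chi_2\ge0$ be smooth, with integral one, and supported in the first and the second half of $\mathbb T$. Apply Theorem \ref{thm:univ}, with accuracy $\varepsilon_1$, to the following inward field on $I^{2d}$:
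\[
\frac{dz'}{d\varphi}=T\chi_1(\varphi)\big(\Phi(z)-z'\big)+\varepsilon_1\big(\tfrac12-z'\big),\qquad
\frac{dz}{d\varphi}=T\chi_2(\varphi)(z'-z)+\varepsilon_1\big(\tfrac12-z\big).
\]
In the first half of a turn, $z$ moves by at most $\varepsilon_1$ and $z'$ relaxes to $\Phi(z)$. In the second half, $z'$ moves by at most $\varepsilon_1$ and $z$ relaxes to $z'$. The error in one turn is at most $2e^{-T}+3\varepsilon_1$ plus the modulus of continuity of $\Phi$ at $\varepsilon_1$. This can be made smaller than $\varepsilon$.

(b) Let $I_0=[0.3,0.4]$ and $I_1=[0.6,0.7]$. Let $\Phi:I\to I$ send their left endpoints to $\frac14$ and their right endpoints to $\frac34$. Apply (a) with $\varepsilon=0.01$. The value $z(t_j)$ depends continuously on $z^0$. Suppose that it maps a compact interval onto $I_0$ or $I_1$. Then the image of this interval under $z(t_{j+1})$ contains $[0.26,0.74]$. So for each $i\in\{0,1\}$, some compact subinterval is mapped onto $I_i$. Nested intervals give an initial condition for every binary sequence.

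Two solutions whose policies stay close have close clocks, and hence close times $t_j$ and the same symbols. There are therefore $2^j$ solutions which are pairwise separated by a fixed distance before time $Cj$. This proves that the entropy is positive.

(c) Fix a PSPACE-complete language. After padding, it is decided by a one-tape machine which uses only the $d$ input cells. Its configurations evolve by a fixed nearest-neighbour rule over a finite alphabet. We may assume that the configuration is eventually constant, and that its first cell then shows a special symbol if and only if the input is accepted. Encode this symbol by $0.7$, and the other symbols by distinct points of $[0.3,0.4]$. Extend the local rule to a continuous function $I^3\to I$ which is constant near each encoded triple. This defines a map $\Phi$. For an accuracy independent of $d$, the system in (a) simulates the machine for all time. The most probable action at $y_1$ is eventually constant, and it equals 1 exactly when the input is accepted.

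It remains to bound the size of the construction. The ring, the clock and the valves do not depend on $d$. Neither does the tolerance in Lemma \ref{lem:closed}, because we use maximum norms. Each $F_{yk}$ depends on a bounded number of variables and belongs, up to renaming them, to a fixed finite list. Apply Lemma \ref{lem:approx} once to each function on this list, with rational coefficients. For $y=y_i$ use only the signals $\xi$ of the nodes on which $F_{yk}$ depends, and for the other $y$ use only those of the ring, the clock and the valves. The network then has $O(d)$ nodes.

Every implied constant in Lemma \ref{lem:network} is a sum of polynomially many bounded terms, so $\Lambda$ can be taken polynomial in $d$. All row sums of the network are at most $1-\Lambda^{-2}/2$, so $\|(\mathrm{Id}-P_g-P'_g)^{-1}\|\le2\Lambda^2$. The sources, the derivatives of the coordinate changes, and the inverse of the tolerance of $(\cI_2,\cK_2)$ are also polynomial in $d$ and $\Lambda$. Hence $1/\tau$ can be taken polynomial in $d$. Finally, the admissible initial conditions contain a ball of inverse polynomial radius, whose centre is given by the explicit coordinate changes above. A rational point of this ball can be computed in polynomial time.
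\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:online}}

We use the Poisson equation method of \cite{BMP,WS}. We may assume that $N$ is large. In particular $N\ge\alpha$, so that $\|Q_k\|\le\max\{\|Q_0\|,(1-\gamma)^{-1}\}$. Write $w_k=(\theta_k,Q_k)$ and $w_{k+1}=w_k+Y_k/(N+k)$. Let $X$ be the field in \eqref{eq:ode}. The increments $Y_k$ are bounded, and $X$ is bounded and Lipschitz on sets where $Q$ is bounded. Put
\[
Z_k=\sum_{j<k}\frac{Y_j-X(w_j)}{N+j}.
\]

Consider the critic components. Let $\bar Y(w_j,x_j)$ be the conditional mean of $Y_j$ before $a_j$ is drawn. Then $Y_j-\bar Y(w_j,x_j)$ is a bounded martingale difference, and the $\pi^g$-average of $\bar Y(w,\cdot)$ is $X(w)$. The function
\[
\hat Y(w,\cdot)=(\mathrm{Id}-P_g+\one\pi^g)^{-1}\big[\bar Y(w,\cdot)-X(w)\big]
\]
solves $\hat Y-P_g\hat Y=\bar Y-X$. It is bounded and Lipschitz in $w$, because the matrix is invertible on the compact set of policies $g\ge\omega$. Therefore
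\begin{align*}
\bar Y(w_j,x_j)-X(w_j)={}&\big[\hat Y(w_j,x_{j+1})-P_{g_j}\hat Y(w_j,x_j)\big]\\
&+\big[\hat Y(w_j,x_j)-\hat Y(w_{j+1},x_{j+1})\big]+O\big((N+j)^{-1}\big).
\end{align*}
The first bracket is a bounded martingale difference. After summation by parts, the other terms contribute $O(1/N)$ to $Z_k$, uniformly in $k$. The actor components are treated in the same way, with the kernel $\gamma P_f+(1-\gamma)\one\mu$. Its unique stationary distribution is $\nu^f$, for every policy $f$.

Thus $Z_k$ is the sum of a martingale with variance $O(1/N)$ and a term of size $O(1/N)$. Fix $\delta'\in(0,\varepsilon']$. By Doob's inequality, $\sup_k\|Z_k\|\le\delta'$ with probability at least $1-C/N$.

On this event, let $w$ be the piecewise linear curve which equals $w_k-Z_k$ at time $\sum_{j<k}1/(N+j)$. On its $k$th segment it has slope $X(w_k)$, and it lies within $\delta'+O(1/N)$ of $w_k$. For small $\delta'$ and large $N$, it is therefore a $\delta_3$-solution of \eqref{eq:ode} which starts in $\cU$. The proof of Theorem \ref{thm:univ} established (i) and (ii) for all such curves. \qed

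\end{document}
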